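# Simplified Observation Models in Continuous POMDP Planning: A Direct Proof of the Probabilistic Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for continuous partially observable Markov decision processes (POMDPs) use particle beliefs, and often a cheap substitute for the true observation model. Lev-Yehudi, Barenboim and Indelman bounded the error of both approximations with high probability. The hard part of their guarantee is a convergence theorem for the particle-belief MDP, proved through an auxiliary sparse sampling algorithm. We give a direct proof. Multiplying the particle Bellman equation by the mean importance weight and subtracting the exact equation leaves only errors of i.i.d. averages, which Hoeffding's and Jensen's inequalities control. The failure probability is smaller, and for finite action spaces the bound holds for all history-dependent policies at once. We recover the original theorem with its constants, and then the end-to-end guarantee.

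## 1 Introduction

Planning in a continuous POMDP is expensive when observations are complex, as camera images are. A practical planner replaces the belief by $C$ weighted particles, and may replace the observation model $p_Z$ by a simpler model $q_Z$.

Lev-Yehudi, Barenboim and Indelman (2024), henceforth LBI, showed that such a planner can still certify the value of a policy in the original problem. Their key result (Corollary 3 there) rests on a deterministic bound for the change of model (their Theorem 2) and on the convergence of the particle-belief MDP, or PB-MDP (their Theorem 3).

Most of the work lies in the convergence theorem. Its proof introduces a sparse sampling algorithm and compares it separately with the POMDP and with the PB-MDP. This takes two inductions, nine error terms, a concentration theorem for self-normalized importance sampling, and a union bound over the algorithm's tree. We compare the two Bellman equations directly.

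### Contribution

- We prove PB-MDP convergence from one identity and one convexity argument (Theorem 2). For a fixed policy, the failure probability has prefactor $3$ in place of $5(4C)^{L+1}$, where $L$ is the horizon.
- The same argument covers all policies simultaneously when the action space is finite.
- We deduce LBI's Theorem 3 with its original constants. We also cover estimated rewards and trees whose observations are sampled from the particles.
- We complete the proof of LBI's key result. The only concentration result we cite is Hoeffding's inequality.

### Related Work

**Simplification of Probabilistic Models.** The local bound and its offline estimator in Section 3 are due to LBI. Our proof of that bound is the telescoping argument behind the simulation lemma (Kearns and Singh 2002). Lee et al. (2023, Lemma E.1) give a POMDP version.

**Continuous POMDP Planning With Guarantees.** Lim, Tomlin and Sunberg (2020) adapted sparse sampling (Kearns, Mansour and Ng 2002) to weighted particles. Lim et al. (2023) used such an algorithm as a bridge between optimal POMDP and PB-MDP values, and LBI extended their proof to general policies. Caduri Kalif and Indelman (2026) take this approximation property as an input for robust planning.

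Closest to our work, Pariente and Indelman (2026, Section 5) give a short fixed-policy argument for a risk-averse cost. It drives the exact and particle beliefs by one common trajectory and uses a weighted Dvoretzky–Kiefer–Wolfowitz inequality. In the PB-MDP studied here the particles generate the observations, so the two observation laws differ. Those authors also report an appendix bound with a separate term for this mismatch. We have not examined that bound and claim no priority for isolating the mismatch.

**Tools From Filtering.** Unnormalized beliefs under a reference measure are classical (Elliott, Aggoun and Moore 1995). So is splitting a self-normalized estimate into a numerator error and a normalization error (Crisan and Doucet 2002; Agapiou et al. 2017). We apply this splitting to the Bellman equation itself. Our convexity step is the usual triangle inequality for the sub-Gaussian norm (Vershynin 2018).

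## 2 Preliminaries

Consider a POMDP with action space $\mathcal A$, transition density $p_T$, rewards $r_t(x,a)$, discount $\gamma\in(0,1]$, times $0,\dots,L$ and prior $b_0$. Write $g_t\in\{p_Z,q_Z\}$ for the observation density used at step $t$. LBI take all $g_t$ equal. Letting them vary also covers inference with $p_Z$ followed by planning with $q_Z$. All functions are assumed jointly measurable.

A history $H_t=(b_0,a_0,z_1,\dots,a_{t-1},z_t)$ of positive likelihood determines the posterior $b_t$. As in LBI, a policy $\pi$ maps histories to actions. Values therefore depend on $H_t$, although the notation omits it. For any state distribution $b$, put

$$
r_t(b,a)=\mathbb E_{x\sim b}\,r_t(x,a),\qquad
o_t(z\mid b,a)=\mathbb E_{x\sim b}\int p_T(x'\mid x,a)\,g_{t+1}(z\mid x')\,dx'.
$$

We compare two processes.

- **The POMDP $\mathbf P$.** Action $a$ earns $r_t(b_t,a)$. Then $z\sim o_t(\cdot\mid b_t,a)$, and the belief is updated by Bayes' rule.
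- **The PB-MDP $\mathbf M$** (Lim et al. 2023). The state is a set $\bar b_t=\{(x_t^j,w_t^j)\}_{j=1}^C$, read as a distribution by normalizing the weights. Action $a$ earns $r_t(\bar b_t,a)$, and $z\sim o_t(\cdot\mid\bar b_t,a)$. Each particle moves by $p_T$, independently of $z$ and of the other particles, and its weight is multiplied by $g_{t+1}(z\mid x_{t+1}^j)$. If all weights vanish, the process stops with value $0$.

In either process, $Q_t^\pi$ is the expected discounted reward from time $t$ to $L$ for taking $a$ and then following $\pi$. The value $V_t^\pi$ is $Q_t^\pi$ at $a=\pi(H_t)$. By the tower property,

$$
Q^\pi_{\mathbf P,t}(b_t,a)=\mathbb E\sum_{i=t}^L\gamma^{i-t}r_i(x_i,a_i).
$$

We say that $\bar b_t$ *represents* $H_t$ if it is obtained from $C$ independent, equally weighted draws from $b_0$, moved and reweighted along the actions and observations of $H_t$. Its weights are then proportional to

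$$
W_t^j=\prod_{i=1}^t\frac{g_i(z_i\mid x_i^j)}{o_{i-1}(z_i\mid b_{i-1},a_{i-1})}.
$$

The pairs $(x_t^j,W_t^j)$ are i.i.d., and Bayes' rule gives, for bounded $f$,

$$
\mathbb E\big[W_t^jf(x_t^j)\big]=\mathbb E_{x\sim b_t}f(x). \tag{1}
$$

**Hoeffding's inequality** (1963). Let $Y$ be the average of $C$ independent variables with values in an interval of length $\ell$. Then $\mathbb P(Y-\mathbb EY\ge u)$ and $\mathbb P(Y-\mathbb EY\le -u)$ are each at most $e^{-2Cu^2/\ell^2}$ for $u>0$.

## 3 Methodology

### Problem Formulation

The goal is to bound the value under $p_Z$ by quantities computed from particles under $q_Z$. We use LBI's assumptions i, iv and v:

1. $|r_i|\le R_i^{\max}$. Put $V_t^{\max}=\sum_{i=t}^L\gamma^{i-t}R_i^{\max}$ and $V_{\max}=\max_tV_t^{\max}>0$.
2. Particles are not resampled.
3. For every history, $W_t^j\le d$ almost surely. Here $d$ is LBI's $d_\infty^{\max}$, and $d\ge1$ by (1).

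A policy class $\Pi$ has *width* $n$ if there are fixed policies $\pi^1,\dots,\pi^n$ such that

$$
\pi(H)\in\mathcal A(H):=\{\pi^1(H),\dots,\pi^n(H)\}\quad\text{for all }\pi\in\Pi\text{ and all }H.
$$

A single policy has width $1$, whatever the action space. If $\mathcal A$ is finite, the class of all policies has width $|\mathcal A|$.

### Bound for the Simplified Model

Following LBI, define

$$
\Delta_Z(x)=\int|p_Z(z\mid x)-q_Z(z\mid x)|\,dz,\qquad
m_i(x,a)=V_{i+1}^{\max}\int p_T(x'\mid x,a)\,\Delta_Z(x')\,dx',
$$

with $m_L=0$. Let $\Phi_t^\pi$ be the action value for reward $m_i$, discount $1$ and future observation model $q_Z$. A superscript $p_Z$ or $q_Z$ on $Q$ names the model used after time $t$.

**Theorem 1** (LBI, Theorem 2). *For every starting belief $b_t$, action $a$ and policy $\pi$,*

$$
\big|Q_{\mathbf P,t}^{\pi,p_Z}(b_t,a)-Q_{\mathbf P,t}^{\pi,q_Z}(b_t,a)\big|\le\Phi_{\mathbf P,t}^\pi(b_t,a).
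$$

Taking $a=\pi(H_t)$ gives the bound for value functions. All proofs are in the appendix.

### Estimator of the Local Bound

A *reward estimate* is a random function $\tilde r_i$, independent of the particles, such that for all $i,x,a$,

$$
|\tilde r_i(x,a)|\le R_i^{\max},\qquad
\mathbb P\big(|\tilde r_i(x,a)-r_i(x,a)|\ge\nu\big)\le\delta_r=\delta_r(\nu,N_r).
$$

Here $\delta_r\to0$ as the sample size $N_r$ grows, for each $\nu>0$. The first condition can be enforced by clipping, which never increases the error. Write $\tilde Q_{\mathbf M}$ for the PB-MDP value with reward $\tilde r$.

LBI estimate $m_i$ from independent offline samples $y_1,\dots,y_{N_\Delta}\sim Q_0$:

$$
\tilde m_i(x,a)=\frac{V_{i+1}^{\max}}{N_\Delta}\sum_{l=1}^{N_\Delta}\frac{p_T(y_l\mid x,a)}{Q_0(y_l)}\,\Delta_Z(y_l).
$$

As they do, we assume that $Q_0$ covers the reachable states and that $B=2V_{\max}\sup(p_T/Q_0)$ is finite. Then $\tilde m_i$ is an average of i.i.d. variables in $[0,B]$ with mean $m_i$. It is thus a reward estimate for $m_i$, with reward bound $B$ and $\delta_r=2e^{-2N_\Delta\nu^2/B^2}$. No clipping is needed.

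## 4 Convergence Guarantees

The following theorem carries the whole difficulty. Define

$$
c_L=3V_{\max}d,\qquad c_t=(3+\gamma)V_{\max}d+\gamma c_{t+1},
$$

so that $c_t\le4(L+1)V_{\max}d$.

**Theorem 2** (Direct PB-MDP Convergence). *Let $\Pi$ have width $n$, let $\bar b_t$ represent $H_t$, and fix $a\in\mathcal A$ and $u>0$. With probability at least $1-3n^{L-t}e^{-Cu^2}$,*

$$
\big|Q_{\mathbf P,t}^\pi(b_t,a)-Q_{\mathbf M,t}^\pi(\bar b_t,a)\big|\le c_tu\qquad\text{for all }\pi\in\Pi.
$$

The obstacle is that particles which generate their own observations are no longer independent given those observations. We therefore draw observations from the true law, under which the particles stay i.i.d. The likelihood ratio for this change is a ratio of mean weights, and multiplying the Bellman equation by the current mean weight clears its denominator.

Estimated rewards are a separate perturbation.

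**Lemma 1.** *Let $\Pi$ have width $n$. Fix $H_t$, any particle belief $\bar b_t$, an action $a$ and $\eta>0$. With probability at least $1-(L+1)n^{L-t}\delta_r/\eta$ over the reward estimate, all $\pi\in\Pi$ satisfy*

$$
\big|\tilde Q_{\mathbf M,t}^\pi(\bar b_t,a)-Q_{\mathbf M,t}^\pi(\bar b_t,a)\big|\le\nu\sum_{i=t}^L\gamma^{i-t}+2V_{\max}\eta.
$$

We now recover LBI's formulation. For $\lambda>0$ and $\nu\ge0$, their constants are

$$
\alpha_L=\lambda,\quad \alpha_t=(1+\gamma)\lambda+\gamma\alpha_{t+1},\qquad
\beta_L=2\nu,\quad\beta_t=2\nu+\gamma\beta_{t+1},
$$

$$
k=\frac{\lambda}{4V_{\max}d}-\frac1{\sqrt C},\qquad
\acute k=\min\Big\{k,\frac{\lambda}{4\sqrt2\,V_{\max}}\Big\}.
$$

**Theorem 3** (LBI, Theorem 3). *Suppose $k>0$ and $\Pi$ has width $n$. Consider either of the following collections of belief-action nodes:*

*(a) any given collection of pairs $(H_t,a)$, at most $n^{t+1}C^t$ at each depth $t$, where $\bar b_t$ represents $H_t$;*

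*(b) a tree sampled in $\mathbf M$ from a root representing $H_0$, in which each node $H$ expands the actions in $\mathcal A(H)$, with $C$ children per action.*

*With probability at least $1-5(4nC)^{L+1}\big(e^{-C\acute k^2}+\delta_r\big)$, at all these nodes and for all $\pi\in\Pi$,*

$$
\big|Q_{\mathbf P,t}^\pi(b_t,a)-Q_{\mathbf M,t}^\pi(\bar b_t,a)\big|\le\alpha_t+\beta_t.
$$

*This needs no assumption on $\tilde r$. If $\tilde r$ is a reward estimate, the same holds with $\tilde Q_{\mathbf M}$ in place of $Q_{\mathbf M}$.*

The case $n=1$ is LBI's first assertion, in which the policy and action are fixed before sampling. The case $n=|\mathcal A|$ contains their second assertion, about all policies extracted from a belief tree, however those policies are extended off the tree. Part (b) treats the tree used in their proof. The version with $\tilde Q_{\mathbf M}$ is the one their key result uses.

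**Corollary 1** (LBI, Corollary 2, with explicit constants). *In the setting of Theorem 2, let $\varepsilon>0$ and $\delta\in(0,1)$. Choose $C$ and $N_r$ so that*

$$
C\ge\frac{64(L+1)^2V_{\max}^2d^2}{\varepsilon^2}\log\frac{6n^L}{\delta},\qquad
\delta_r\Big(\frac{\varepsilon}{4(L+1)},N_r\Big)\le\frac{\varepsilon\delta}{16(L+1)n^LV_{\max}}.
$$

*With probability at least $1-\delta$, both $Q^\pi_{\mathbf M,t}(\bar b_t,a)$ and $\tilde Q^\pi_{\mathbf M,t}(\bar b_t,a)$ are within $\varepsilon$ of $Q^\pi_{\mathbf P,t}(b_t,a)$ for all $\pi\in\Pi$.*

The same precision holds throughout a tree by Theorem 3. Take $\lambda=\nu=\varepsilon/(4(L+1))$, then $C$ large, and then $N_r$ large.

**Corollary 2** (LBI, Corollary 3). *Let $\bar b_t$ represent $H_t$, with $q_Z$ used after time $t$. Let $\Phi_{\mathbf M}$ be computed with either $m$ or $\tilde m$. Suppose a planner's outputs satisfy*

$$
\mathbb P\big(|\hat Q-Q_{\mathbf M,t}^{\pi,q_Z}(\bar b_t,a)|\le\varepsilon_Q^{\mathcal P}\big)\ge1-\delta_Q^{\mathcal P},\qquad
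\mathbb P\big(|\hat\Phi-\Phi_{\mathbf M,t}^{\pi}(\bar b_t,a)|\le\varepsilon_\Phi^{\mathcal P}\big)\ge1-\delta_\Phi^{\mathcal P}.
$$

*Given positive $\varepsilon_Q,\varepsilon_\Phi,\delta_Q,\delta_\Phi$, take $C$ and $N_\Delta$ large enough. Then, with probability at least $1-(\delta_Q+\delta_Q^{\mathcal P}+\delta_\Phi+\delta_\Phi^{\mathcal P})$,*

$$
\big|Q_{\mathbf P,t}^{\pi,p_Z}(b_t,a)-\hat Q\big|\le\hat\Phi+\varepsilon_Q+\varepsilon_Q^{\mathcal P}+\varepsilon_\Phi+\varepsilon_\Phi^{\mathcal P}.
$$

*The policy may be fixed in advance, or chosen by the planner from a class of finite width.*

## 5 Conclusion

LBI's guarantee follows from a telescoping sum for the change of model and one Bellman identity for the particles. For a fixed policy, the resulting particle count is $O\big((L+1)^2V_{\max}^2d^2\varepsilon^{-2}\log(2/\delta)\big)$. The dependence on $d$ remains, and $d$ can grow exponentially with the horizon. Our argument uses the independence of the particles, so it does not cover resampling.

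## A Proofs

### A.1 Theorem 1

For $t\le l\le L$, let $J_l$ be the expected discounted return when $z_{t+1},\dots,z_l$ are drawn from $q_Z$ and later observations from $p_Z$. Thus $J_t=Q^{\pi,p_Z}_{\mathbf P,t}$ and $J_L=Q^{\pi,q_Z}_{\mathbf P,t}$.

The processes defining $J_{l-1}$ and $J_l$ both follow the $q_Z$ law up to and including $x_l$. They differ only in the density of $z_l$. Given the trajectory through $z_l$, they have the same expected remaining return, of absolute value at most $V_l^{\max}$. Hence

$$
|J_{l-1}-J_l|\le V_l^{\max}\,\mathbb E^{q_Z}\Delta_Z(x_l)=\mathbb E^{q_Z}m_{l-1}(x_{l-1},a_{l-1}).
$$

Summing over $l=t+1,\dots,L$ gives $\Phi^\pi_{\mathbf P,t}(b_t,a)$. ∎

### A.2 Theorem 2

Write $r=r_t(b_t,a)$ and

$$
S=\frac1C\sum_jW_t^j,\qquad U=\frac1C\sum_jW_t^j\,r_t(x_t^j,a).
$$

By (1), these are i.i.d. averages with means $1$ and $r$. Their terms lie in intervals of length $d$ and $2V_{\max}d$.

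**Subtracting the Bellman equations.** A *reference step* draws $z$ from the true density $o_t(\cdot\mid b_t,a)$, independently of the particles, and then moves and reweights the particles as usual. Given $z$, the new particles represent $H'=(H_t,a,z)$. Primes denote quantities at $H'$, and $\mathbb E'$ averages over this step with the current particles held fixed.

By the definition of the weights,

$$
\bar S':=\mathbb E'[S'\mid z]=\frac{S\,o_t(z\mid\bar b_t,a)}{o_t(z\mid b_t,a)}. \tag{2}
$$

The numerator has mean $o_t(z\mid b_t,a)$ by (1). So, by Fubini's theorem, it almost surely gives no mass to the set where the denominator vanishes. A step of $\mathbf M$ therefore has density $\bar S'/S$ with respect to a reference step, and the Bellman equations read

$$
S\,Q_{\mathbf M}=U+\gamma\,\mathbb E'[\bar S'V'_{\mathbf M}],\qquad
Q_{\mathbf P}=r+\gamma\,\mathbb E'[V'_{\mathbf P}].
$$

The first also holds when $S=0$, since both sides then vanish. At $t=L$ the $\mathbb E'$ terms are absent, here and below. Subtracting gives

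$$
Q_{\mathbf M}-Q_{\mathbf P}=(1-S)\,Q_{\mathbf M}+(U-r)+\gamma\,\mathbb E'\big[(\bar S'-1)V'_{\mathbf M}+(V'_{\mathbf M}-V'_{\mathbf P})\big]. \tag{3}
$$

All values are bounded by $V_{\max}$, and $\mathbb E'|\bar S'-1|\le\mathbb E'|S'-1|$. Backward induction in (3) shows that, almost surely, $|Q^\pi_{\mathbf M}-Q^\pi_{\mathbf P}|\le e_t(a)$ for all $\pi\in\Pi$, where

$$
e_t(a)=V_{\max}|S-1|+|U-r|+\gamma\,\mathbb E'\Big[V_{\max}|S'-1|+\max_{a'\in\mathcal A(H')}e_{t+1}(a')\Big]. \tag{4}
$$

**Averaging the errors.** Let $\psi(u)=e^{Cu^2}$, which is convex and increasing for $u\ge0$. If $Y$ is a centered average of $C$ independent variables in an interval of length $1$, Hoeffding's inequality gives $\mathbb P(\psi(|Y|)>s)\le2s^{-2}$ for $s>1$. Therefore

$$
\mathbb E\,\psi(|Y|)\le1+\int_1^\infty2s^{-2}\,ds=3. \tag{5}
$$

We claim that, for every history and action,

$$
\mathbb E\,\psi\big(e_t(a)/c_t\big)\le3n^{L-t}. \tag{6}
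$$

By (4) and the definition of $c_t$, the ratio $e_t(a)/c_t$ is the $\mathbb E'$-expectation of a convex combination of

$$
\frac{|S-1|}{d},\qquad\frac{|U-r|}{2V_{\max}d},\qquad\frac{|S'-1|}{d},\qquad\max_{a'\in\mathcal A(H')}\frac{e_{t+1}(a')}{c_{t+1}}.
$$

The coefficients are $V_{\max}d$, $2V_{\max}d$, $\gamma V_{\max}d$ and $\gamma c_{t+1}$, each divided by $c_t$. At $t=L$ only the first two terms occur.

By (5), $\psi$ of each of the first three terms has mean at most $3$; for the third, condition on $z$. For the fourth, condition on $z$ and bound the maximum of the $n$ values of $\psi$ by their sum. The induction hypothesis bounds its mean by $n\cdot3n^{L-t-1}$. Jensen's inequality now gives (6), and Markov's inequality gives

$$
\mathbb P\big(e_t(a)>c_tu\big)\le3n^{L-t}e^{-Cu^2}. \tag{7}
$$

This proves the theorem. ∎

*Remark.* The policy enters only through $|V'_{\mathbf M}-V'_{\mathbf P}|\le\max_{a'}|Q'_{\mathbf M}-Q'_{\mathbf P}|$. Optimal values satisfy this too, so Theorem 2 also holds for $Q^*$ with $n=|\mathcal A|$, the setting of Lim et al. (2023). If the observation is instead emitted by one of the moved particles, as in Caduri Kalif and Indelman (2026), replace $\bar S'$ by $S'$ and the proof is unchanged.

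### A.3 Lemma 1

Let $\chi_i(x,a)$ be the indicator of $|\tilde r_i(x,a)-r_i(x,a)|\ge\nu$. Then $|\tilde r_i-r_i|\le\nu+2V_{\max}\chi_i$. Define

$$
F_t(a)=\mathbb E_{x\sim\bar b_t}\chi_t(x,a)+\mathbb E_{\mathbf M}\sum_{a'\in\mathcal A(H')}F_{t+1}(a'),
$$

where $\mathbb E_{\mathbf M}$ averages over one step of $\mathbf M$, and $F=0$ after time $L$ or after stopping. Backward induction gives, for all $\pi\in\Pi$,

$$
|\tilde Q^\pi_{\mathbf M,t}-Q^\pi_{\mathbf M,t}|\le\nu\sum_{i=t}^L\gamma^{i-t}+2V_{\max}F_t(a).
$$

The transitions do not depend on $\tilde r$. Averaging over $\tilde r$ thus gives $\mathbb EF_t(a)\le\delta_r(1+n+\dots+n^{L-t})\le(L+1)n^{L-t}\delta_r$. Apply Markov's inequality. ∎

### A.4 Theorem 3

Put $\theta=e^{-Ck^2}$ and $u=4k/3$. Since $0<\acute k\le k$, it suffices to prove the claim with $\theta$ in place of $e^{-C\acute k^2}$. The recursions give $c_t\le3V_{\max}d\,\alpha_t/\lambda$. Using $\alpha_t\ge\lambda$ and $d\ge1$,

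$$
c_tu\le\alpha_t\Big(1-\frac{4V_{\max}d}{\lambda\sqrt C}\Big)\le\alpha_t-\frac{4V_{\max}}{\sqrt C}. \tag{8}
$$

**Given histories (a).** By (7), the probability that $e_t(a)>c_tu$ at some node is at most

$$
\sum_{t=0}^Ln^{t+1}C^t\cdot3n^{L-t}\theta^{16/9}\le5(4nC)^{L+1}\theta.
$$

Outside this event, (8) gives the claim for exact rewards.

**Sampled trees (b).** We may assume $\lambda\le2V_{\max}$, since otherwise the error bound is trivial. We may also assume $\theta\le C^{-L}$, since otherwise the probability bound is vacuous. The first assumption and $k>0$ give $k<1/(2d)$ and $2d<\sqrt C$.

Call a belief node *bad* if $S<1/2$, or if $e_t(a)>c_tu$ for one of its actions. Suppose first that the branch leading to a node is generated by reference steps. Given its history, the node's particles then represent that history. By Hoeffding's inequality and (7), the node is bad with probability at most

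$$
e^{-C/(2d^2)}+3n^{L-t+1}\theta^{16/9}\le4n^{L-t+1}\theta^{16/9}.
$$

From a node that is not bad, a step of $\mathbf M$ has density $\bar S'/S\le2d<\sqrt C$ with respect to a reference step. So in the actual tree, a given node at depth $t$ is the first bad node on its branch with probability at most $C^{t/2}\cdot4n^{L-t+1}\theta^{16/9}$.

There are at most $(nC)^t$ belief nodes at depth $t$, and $\theta^{7/9}\le C^{-L/2}$. Hence a bad node exists with probability at most

$$
4(L+1)\,n^{L+1}C^{3L/2}\,\theta^{16/9}\le4(L+1)\,n^{L+1}C^L\,\theta\le5(4nC)^{L+1}\theta.
$$

Outside this event, (8) again gives the claim for exact rewards.

**Estimated rewards.** In either case, condition on the nodes and their particles, which are independent of $\tilde r$. Apply Lemma 1 at each belief-action node with $\eta=2/\sqrt C$. The additional error is at most $\beta_t/2+4V_{\max}/\sqrt C$, which together with (8) is at most $\alpha_t+\beta_t$. The additional failure probability is at most

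$$
\sum_{t=0}^Ln^{t+1}C^t\,(L+1)\,n^{L-t}\,\frac{\sqrt C}{2}\,\delta_r\le(4nC)^{L+1}\delta_r.
$$

This proves the theorem. ∎

### A.5 Corollary 1

Apply Theorem 2 with $u=\varepsilon/(2c_t)$. Apply Lemma 1, conditionally on $\bar b_t$, with $\nu=\varepsilon/(4(L+1))$ and $\eta=\varepsilon/(8V_{\max})$. Each contributes an error of at most $\varepsilon/2$ and fails with probability at most $\delta/2$. ∎

### A.6 Corollary 2

Apply Corollary 1 to the reward $r$, and again to the reward $m$ with discount $1$. For $C$ and $N_\Delta$ large enough, this gives

$$
|Q^{\pi,q_Z}_{\mathbf P,t}-Q^{\pi,q_Z}_{\mathbf M,t}|\le\varepsilon_Q,\qquad|\Phi^\pi_{\mathbf P,t}-\Phi^\pi_{\mathbf M,t}|\le\varepsilon_\Phi
$$

for all $\pi\in\Pi$, except with probability $\delta_Q+\delta_\Phi$. On the intersection of this event with the planner's two events, Theorem 1 yields

$$
\big|Q_{\mathbf P,t}^{\pi,p_Z}-\hat Q\big|
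\le\Phi^\pi_{\mathbf P,t}+\varepsilon_Q+\varepsilon_Q^{\mathcal P}
\le\hat\Phi+\varepsilon_\Phi+\varepsilon_\Phi^{\mathcal P}+\varepsilon_Q+\varepsilon_Q^{\mathcal P}.
$$

A union bound over the four events gives the stated probability. ∎
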